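# Macrocanonical Models with Histograms of Nonlinear Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the maximum entropy principle for real-valued textures from finitely many statistics to the entire histograms of a bank of nonlinear filters. The macrocanonical model exists and is a Gibbs measure with one potential per filter. The filter responses need only be transverse two at a time, so they may far outnumber the pixels. The result applies to convolutional networks with a nowhere flat nonlinearity, for almost every choice of weights and every noisy exemplar. It also allows Gram matrices and the Lebesgue reference. For leaky ReLU networks the potentials are integrable and minimize the log-partition function. Without transversality the principle fails, even for analytic filters.

## 1 Introduction

A parametric texture model summarizes an exemplar by statistics and selects the most random image law compatible with them. Histograms of filter responses are a classical choice of statistics. They have also been combined with the Gram matrices of neural networks [11, 17]. For quantized images, Zhu, Wu and Mumford [20] showed that the resulting law is a Gibbs measure with one potential per filter.

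For real-valued images, De Bortoli, Desolneux, Galerne and Leclaire [9, Theorem 1] consider an exemplar $x_0\in\mathbb R^d$, statistics $f:\mathbb R^d\to\mathbb R^p$ and a reference function $J>0$. With $\lambda$ the Lebesgue measure, they assume that for all $\theta\ne0$
$$\int e^{\|\theta\|\|f\|}J\,d\lambda<\infty,\qquad \lambda\big(\langle\theta,f\rangle<\langle\theta,f(x_0)\rangle\big)>0.\tag{1}$$
The entropy maximizer under $\Pi(f)=f(x_0)$ then has a density proportional to $e^{-\langle\tilde\theta,f\rangle}J$, where $\tilde\theta$ minimizes the log-partition function. This was developed further in [8], and finitely many constraints are treated in great generality in [6, 7]. A real-valued histogram, however, amounts to infinitely many constraints. Moreover, (1) excludes $J=1$, and it excludes quadratically growing statistics when $J$ is Gaussian.

With infinitely many constraints, the theory of Csiszár [6] shows only that the optimal log-density is an $L^1$ limit of sums of potentials. Spaces of such sums need not be closed [18]. Potentials have been obtained from a product or Markov structure on the joint law of the constrained variables [2, 5, 14, 18]; see also [3]. The responses of a network have no such structure, since they are nonlinear functions of a much smaller number of pixels. Sum spaces are also closed when the pairwise conditional expectations are compact [4, 10, 19], but this is a global condition on the unknown optimal law.

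We prove the maximum entropy principle under a condition on pairs of responses, which involves only null sets and is checked on the exemplar. Section 2.1 defines the model. In Section 2.2 we recover the compactness used in [4, 19] on countably many pieces of the space, and then glue the pieces. Section 2.3 contains the main theorem, of which [9, Theorem 1] is the case without histograms. Section 3 verifies the assumptions for neural networks and gives a counterexample without transversality. Section 4 discusses limitations.

## 2 Maximum entropy models

### 2.1 Histogram constraints

Let $f:\mathbb R^d\to\mathbb R^p$, $J:\mathbb R^d\to(0,\infty)$ and the filters $\mathscr F_k:\mathbb R^d\to\mathbb R^{d_k}$, $1\le k\le K$, be Borel. We allow $K=0$, and $J$ need not be integrable.

Set $\mathsf Y=\{1,\dots,K\}\times\mathbb R$. The *responses* $F_1,\dots,F_N:\mathbb R^d\to\mathsf Y$ are the $N=\sum_kd_k$ maps $x\mapsto(k,\mathscr F_k(x)(v))$. A *potential* is a Borel function $\psi:\mathsf Y\to\mathbb R$, that is, one real function per filter. For a finite measure $\pi$ on $\mathbb R^d$ put
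$$h\pi=\sum_{i=1}^N(F_i)_\#\pi,\qquad A\psi=\sum_{i=1}^N\psi\circ F_i .$$
Thus $h\pi$ lists the expected histograms, and $\pi(A\psi)=(h\pi)(\psi)$ whenever $\psi$ is nonnegative or $h\pi$-integrable. An *energy* is a function
$$U=c+\langle\theta,f\rangle+A\psi .$$
We write $\mathscr E_b$ for the space of energies with $\psi$ bounded.

The histograms of a single image are atomic, so in general no law with a density has them. We therefore take the target $\nu=h\Pi_0$, where $\Pi_0$ is a probability measure, typically the law of $x_0$ plus noise. We also fix $m\in\mathbb R^p$, typically $f(x_0)$ or $\Pi_0(f)$. The entropy is
$$H_J(\Pi)=-\int\log\Big[J^{-1}\frac{d\Pi}{d\lambda}\Big]d\Pi$$
if $\Pi\ll\lambda$, and $-\infty$ otherwise.

**Definition 1.** A probability measure $\Pi$ is *admissible* if $f\in L^1(\Pi)$, $\Pi(f)=m$ and $h\Pi=\nu$. A *macrocanonical model* is an admissible measure of maximal entropy.

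Our first assumption lets the histograms control the growth of $f$ and $J$, in the spirit of the stabilizing constraints of [13].

**H1.** For every $t>0$ there is a potential $\psi_t\ge0$ with $\nu(\psi_t)<\infty$ and $\int e^{t\|f\|-A\psi_t}J\,d\lambda<\infty$.

Under H1, $\mu=Z_1^{-1}e^{-A\psi_1}J\lambda$ is a probability measure equivalent to $\lambda$, for a suitable constant $Z_1$. If $h\Pi=\nu$, the entropy is well defined and
$$H_J(\Pi)=\log Z_1+\nu(\psi_1)-\mathrm{KL}(\Pi|\mu).\tag{2}$$
Let $\mathscr C$ be the convex set of laws $\Pi$ with $h\Pi=\nu$ and finite entropy.

Put $G_t=t\|f\|-A\psi_t+A\psi_1$, so that $\mu(e^{G_t})<\infty$ and $t\|f\|\le G_t+A\psi_t$. Apply Young's inequality $rG\le(r\log r-r+1)+e^G$ with $r=d\Pi/d\mu$. For $\Pi\in\mathscr C$, a Borel set $\mathsf E$ and $s\ge0$, this gives
$$t\int_{\mathsf E}\|f\|\,d\Pi\le \mathrm{KL}(\Pi|\mu)+\int_{\mathsf E}e^{G_t}d\mu+Ns\,\Pi(\mathsf E)+\nu\big((\psi_t-s)_+\big).\tag{3}$$
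In particular $f\in L^1(\Pi)$ for all $\Pi\in\mathscr C$.

**H2.** We have $\Pi_0\in\mathscr C$. In addition, either $m=\Pi_0(f)$, or for every $\theta\ne0$ some $\Pi\in\mathscr C$ satisfies $\langle\theta,\Pi(f)\rangle<\langle\theta,m\rangle$.

**H3 (transversality).** There is a Borel set $\mathsf R\subset\mathbb R^d$ such that

- (a) $(F_i,F_j)_\#(\Pi_0|_{\mathsf R})\ll\nu\otimes\nu$ for all $i\ne j$;
- (b) the non-atomic part of $\nu$ is absolutely continuous with respect to $h(\Pi_0|_{\mathsf R})$.

Nothing is required of triples of responses, or of pairs outside $\mathsf R$. The last assumption is used only for the dual problem.

**H4.** Every potential $\psi$ with $A\psi\in L^1(\Pi_0)$ belongs to $L^1(\nu)$.

### 2.2 Limits of energies

In this subsection $P$ is a probability measure with $hP=\nu$ and $f\in L^1(P)$, which satisfies H3 in place of $\Pi_0$. We first show that an energy determines its potential locally, up to finitely many parameters.

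**Lemma 1.** *There are disjoint Borel sets $(\mathsf Y_l)_{l\ge1}$ covering $\mathsf Y$ up to a $\nu$-null set, finite-dimensional spaces $V_l\subset L^1(\mathsf Y_l,\nu)$ and bounded operators $T_l:L^1(P)\to L^1(\mathsf Y_l,\nu)$ such that*
$$\psi|_{\mathsf Y_l}-T_l\big(c+\langle\theta,f\rangle+A\psi\big)\in V_l\tag{4}$$
*for all $l,c,\theta$ and all bounded potentials $\psi$.*

*Proof.* We may assume $N\ge1$. Fix $\eta\in(0,1)$ and put $\delta=\eta/(2N^2)$.

*Pruning.* For $i\ne j$ let $r_{ij}$ be the density of $(F_i,F_j)_\#(P|_{\mathsf R})$ with respect to $\nu\otimes\nu$. Choose $M$ so large that
$$\mathsf E_0=\mathsf R\cap\bigcap_{i\ne j}\{r_{ij}(F_i,F_j)\le M\}$$
satisfies $P(\mathsf R\setminus\mathsf E_0)\le\eta/2$.

Let $i_n$ run cyclically through $1,\dots,N$. Given $\mathsf E_n$, let $q_i^n\le1$ be the density of $(F_i)_\#(P|_{\mathsf E_n})$ with respect to $\nu$, and set
$$\mathsf D_n=\{0<q^n_{i_n}<\delta\},\qquad \mathsf E_{n+1}=\mathsf E_n\setminus F_{i_n}^{-1}(\mathsf D_n).$$
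This step removes mass at most $\delta\nu(\mathsf D_n)$. The densities decrease with $n$, and $q_{i_n}^{n+1}=0$ on $\mathsf D_n$. Hence the sets $\mathsf D_n$ with a given value of $i_n$ are essentially disjoint. The total mass removed is therefore at most $\delta N\nu(\mathsf Y)=\eta/2$.

Let $\mathsf E=\bigcap_n\mathsf E_n$, $Q=P|_{\mathsf E}$ and $Q_i=(F_i)_\#Q$. Then $P(\mathsf R\setminus\mathsf E)\le\eta$. The density $\lim_nq_i^n$ of $Q_i$ takes values in $\{0\}\cup[\delta,1]$, because $q_i^{n+1}$ does whenever $i_n=i$. So there are Borel sets $\mathsf B_i$ with
$$\delta\,\nu|_{\mathsf B_i}\le Q_i\le\nu|_{\mathsf B_i},\qquad (F_i,F_j)_\#Q\le M\delta^{-2}\,Q_i\otimes Q_j\quad(i\ne j).\tag{5}$$

*Inversion.* Let $\mathscr X=\bigoplus_iL^1(Q_i)$. Define bounded operators $\mathcal A:\mathscr X\to L^1(Q)$ and $\mathcal B:L^1(Q)\to\mathscr X$ by
$$\mathcal Au=\sum_iu_i\circ F_i,\qquad(\mathcal Bg)_i=\frac{d(F_i)_\#(gQ)}{dQ_i}.$$
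By (5), $\mathcal B\mathcal A=I+\mathcal K$, where $\mathcal K$ is an integral operator with bounded kernel on a finite measure space. Such an operator maps $L^1$ boundedly into $L^2$ and is Hilbert–Schmidt on $L^2$. Hence $\mathcal K^2$ is compact on $\mathscr X$.

By Fredholm theory, $\mathcal L(I-\mathcal K^2)=I-\mathcal R$ for some bounded $\mathcal L$ and some $\mathcal R$ of finite rank. The operator $T=\mathcal L(I-\mathcal K)\mathcal B$ then satisfies $T\mathcal A=I-\mathcal R$. For $u=(\psi,\dots,\psi)$ we get
$$u-T\big(c+\langle\theta,f\rangle+A\psi\big)=\mathcal Ru-T(c+\langle\theta,f\rangle).$$
The right side lies in a fixed finite-dimensional space. Taking the $i$-th component and using (5), we obtain a relation of the form (4) on $\mathsf B_i$, and hence on each of its Borel subsets.

*Covering.* Let $\mathsf Z$ be the complement of the union of all the sets $\mathsf B_i$ obtained for $\eta=1/2,1/3,\dots$. For each $i$ and each such $\eta$ we have $P(\mathsf R\cap F_i^{-1}(\mathsf Z))\le\eta$. So $\mathsf Z$ is $h(P|_{\mathsf R})$-null. By H3(b), $\nu|_{\mathsf Z}$ is carried by countably many atoms. On an atom (4) is trivial, because $L^1$ has dimension one. It remains to make this countable family of sets disjoint. ∎

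The next lemma glues the local relations. The measure $\pi$, which may be zero, will serve to identify the support of the model. Write $\mathsf Y^L=\mathsf Y_1\cup\dots\cup\mathsf Y_L$.

**Lemma 2.** *Let $\pi$ be a finite measure with $f\in L^1(\pi)$ and $h\pi\le C\nu|_{\mathsf Y^{L_0}}$ for some $C,L_0$. Let $U^n\in\mathscr E_b$ satisfy $U^n\to g$ in $L^1(P)$ and $\pi(U^n)\to a\in\mathbb R$. Then there is an energy $U\in L^1(\pi)$ with $U=g$ $P$-a.e. and $\pi(U)=a$.*

*Proof.* Let $\mathsf X_L=\bigcap_iF_i^{-1}(\mathsf Y^L)$. Since $hP=\nu$, these sets increase to a set of full $P$-measure. For $L\ge L_0$, the linear map
$$\Phi_L(c,\theta,\psi)=\big(U|_{\mathsf X_L},\pi(U)\big),\qquad U=c+\langle\theta,f\rangle+A\psi,$$
is well defined and bounded from $\mathbb R\times\mathbb R^p\times L^1(\mathsf Y^L,\nu)$ to $L^1(\mathsf X_L,P)\times\mathbb R$.

Let $(c^n,\theta^n,\psi^n)$ be parameters of $U^n$, with $\psi^n$ bounded. On each $\mathsf Y_l$ set $\chi^n=T_lU^n$ and $\chi=T_lg$. Then $\chi^n\to\chi$ in $L^1(\mathsf Y^L,\nu)$. By (4), $(c^n,\theta^n,\psi^n-\chi^n)$ restricts to an element of
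$$W_L=\mathbb R\times\mathbb R^p\times V_1\times\dots\times V_L .$$
The space $\Phi_L(W_L)$ is finite-dimensional, hence closed. Letting $n\to\infty$ shows that the affine space
$$\Gamma_L=\big\{w\in W_L:\ \Phi_L\big(w+(0,0,\chi)\big)=(g|_{\mathsf X_L},a)\big\}$$
is nonempty.

For $L'\ge L$, restriction maps $\Gamma_{L'}$ into $\Gamma_L$. As $L'$ grows, the images form a decreasing sequence of nonempty finite-dimensional affine spaces. They are therefore eventually equal to some $\Gamma_L^\infty$. Taking $L'$ large enough for both $L$ and $L+1$, we see that restriction maps $\Gamma^\infty_{L+1}$ onto $\Gamma^\infty_L$.

We can thus choose compatible elements of all the $\Gamma_L^\infty$ by induction; this is the classical Mittag-Leffler argument. Add $(0,0,\chi)$ and take Borel representatives. The resulting energy equals $g$ $P$-a.e. on every $\mathsf X_L$, and its $\pi$-integral is $a$. ∎

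### 2.3 Macrocanonical models

**Theorem 1 (Maximum entropy principle with histograms).** *Assume H1, H2 and H3.*

*(a) There is a unique macrocanonical model $\widetilde\Pi$. Its entropy is finite, and $\Pi_0\ll\widetilde\Pi$.*

*(b) There are $\tilde c\in\mathbb R$, $\tilde\theta\in\mathbb R^p$, a potential $\tilde\psi$ and an energy $U'$ such that, with $\mathsf S=\{U'=0\}$,*
$$\frac{d\widetilde\Pi}{d\lambda}(x)=\mathbf 1_{\mathsf S}(x)\exp\Big[-\tilde c-\langle\tilde\theta,f(x)\rangle-\sum_{k=1}^K\sum_{v=1}^{d_k}\tilde\psi\big(k,\mathscr F_k(x)(v)\big)\Big]J(x).\tag{6}$$
*If $\Pi_0$ has a positive density, one can take $\mathsf S=\mathbb R^d$.*

*(c) If H4 also holds, then $\tilde\psi\in L^1(\nu)$ and*
$$(\tilde\theta,\tilde\psi)\in\operatorname*{arg\,min}_{\theta\in\mathbb R^p,\ \psi\in L^1(\nu)}\ \log\int_{\mathsf S}e^{-\langle\theta,f-m\rangle-A\psi+\nu(\psi)}J\,d\lambda .\tag{7}$$
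*The minimum equals $H_J(\widetilde\Pi)$.*

*Proof.* **Step 1: existence.** There is an admissible $\Pi_1\in\mathscr C$ with $\Pi_1\ge\varepsilon\Pi_0$ for some $\varepsilon>0$. In the first case of H2, take $\Pi_1=\Pi_0$. In the second, separation shows that $m$ is interior to the convex set $\{\Pi(f):\Pi\in\mathscr C\}$. Then $\Pi_1=\varepsilon\Pi_0+(1-\varepsilon)\Pi$ works for small $\varepsilon$ and a suitable $\Pi\in\mathscr C$.

Consider the laws in $\mathscr C$ with $\mathrm{KL}(\Pi|\mu)\le M:=\mathrm{KL}(\Pi_1|\mu)$. By (3) with $\mathsf E=\mathbb R^d$, the quantity $\Pi(\|f\|)$ is bounded over them. Now use (3) with $\mathsf E=\{\|f\|>r\}$, and let $r$, then $s$, then $t$ tend to infinity. This shows that $f$ is uniformly integrable over these laws. Since KL is lower semicontinuous, the admissible ones form a convex set that is closed in total variation.

We use two results of Csiszár [6, Theorems 2.1 and 2.2]. First, $\mathrm{KL}(\cdot|\mu)$ attains its minimum on a convex, variation-closed set on which it is somewhere finite. Second, a minimizer $\widetilde\Pi$ with finite divergence on any convex set satisfies
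$$\mathrm{KL}(\Pi|\mu)\ge\mathrm{KL}(\Pi|\widetilde\Pi)+\mathrm{KL}(\widetilde\Pi|\mu)\tag{8}$$
for every $\Pi$ in that set. By (2) we obtain a macrocanonical model $\widetilde\Pi$, and (8) holds for every admissible $\Pi$. Hence $\widetilde\Pi$ is unique, and it dominates every admissible law in $\mathscr C$. This proves (a).

**Step 2: the Gibbs form.** Put $P=\widetilde\Pi$. It satisfies H3 with the set $\mathsf R\cap\{d\Pi_0/dP>0\}$, so Section 2.2 applies. Let $g=\log(dP/d\mu)\in L^1(P)$.

As in [6], let $\omega\in L^\infty(P)$ annihilate $\mathscr E_b$. For small $|s|$ the law $(1+s\omega)P$ is admissible. Differentiating its divergence from $\mu$ at $s=0$ gives $P(\omega g)=0$. By the Hahn–Banach theorem, $g$ lies in the $L^1(P)$-closure of $\mathscr E_b$.

Lemma 2 with $\pi=0$ shows that $g$ agrees $P$-a.e. with an energy. The same then holds for $\widetilde U=\log Z_1+A\psi_1-g$. This gives (6) with $\mathsf S_0=\{dP/d\lambda>0\}$ in place of $\mathsf S$. If $\Pi_0$ has a positive density, then $\lambda(\mathsf S_0^c)=0$ by (a).

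**Step 3: the support.** Let $\mathscr N$ be the space of energies that vanish $P$-a.e. Let $\mathsf T\subset\mathsf S_0^c$ satisfy $\mu(\mathsf T)>0$. We claim that some $U\in\mathscr N$ is nonzero on a subset of $\mathsf T$ of positive $\mu$-measure.

If $h(\mu|_{\mathsf T})$ charges a $\nu$-null set $\mathsf Z$, take $U=A\mathbf 1_{\mathsf Z}$. Otherwise write $h(\mu|_{\mathsf T})=r\nu$, and let $\pi$ be the restriction of $\mu$ to
$$\mathsf T\cap\{\|f\|\le L\}\cap\bigcap_iF_i^{-1}\big(\mathsf Y^L\cap\{r\le L\}\big).$$
For large $L$ we have $\pi\ne0$, and $h\pi\le L\nu|_{\mathsf Y^L}$.

Suppose that $|\pi(U)|\le C\|U\|_{L^1(P)}$ on $\mathscr E_b$. By Hahn–Banach, there is $\omega\in L^\infty(P)$ with $\pi(U)=P(\omega U)$ on $\mathscr E_b$. For small $s>0$, the measure $(1-s\omega)P+s\pi$ is then an admissible law. Its $\mu$-density is at most $2\,dP/d\mu+1$, so it belongs to $\mathscr C$. But it charges $\mathsf S_0^c$, which contradicts Step 1.

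Hence there are $U^n\in\mathscr E_b$ with $U^n\to0$ in $L^1(P)$ and $\pi(U^n)=1$. Lemma 2 yields $U\in\mathscr N$ with $\pi(U)=1$, which proves the claim.

Choose a sequence $U_j\in\mathscr N$ that maximizes $\mu(\bigcup_j\{U_j\ne0\})$. By the claim, this union equals $\mathsf S_0^c$ up to a null set. Let $(c_j,\theta_j,\chi_j)$ be parameters of $U_j$, and choose $\varepsilon_j>0$ with
$$\varepsilon_j(|c_j|+\|\theta_j\|)\le2^{-j},\qquad(h\mu)\big(\varepsilon_j|\chi_j|>2^{-j}\big)\le2^{-j}.$$
By Borel–Cantelli, for every $\xi\in[0,1]^{\mathbb N}$ the series $\sum_j\xi_j\varepsilon_jU_j$ converges absolutely $\mu$-a.e. to an energy. Take the $\xi_j$ independent and uniform. At almost every point of $\mathsf S_0^c$, the sum is almost surely nonzero. By Fubini's theorem, some realization $U'$ satisfies $\{U'=0\}=\mathsf S_0$ up to a null set. This proves (b).

**Step 4: the dual problem.** By (8), both $\log(d\Pi_1/d\mu)$ and $\log(d\Pi_1/dP)$ are $\Pi_1$-integrable. Their difference is $g$, so $g\in L^1(\Pi_1)\subset L^1(\Pi_0)$. It follows that $A\tilde\psi\in L^1(\Pi_0)$, and H4 gives $\tilde\psi\in L^1(\nu)$.

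Let $Z(\theta,\psi)$ be the integral in (7). When it is finite, let $\Pi_{\theta,\psi}$ be the law on $\mathsf S$ obtained by normalizing the integrand. Since $P$ is admissible,
$$\log Z(\theta,\psi)-H_J(P)=\mathrm{KL}(P|\Pi_{\theta,\psi})\ge0 .$$
Equality holds at $(\tilde\theta,\tilde\psi)$, which proves (c). ∎

To recover [9, Theorem 1], take $K=0$, $m=f(x_0)$ and $\Pi_0\propto J\lambda$. Then H1 is the first condition in (1). The second condition gives H2, by conditioning $\Pi_0$ on the set appearing there. Assumptions H3 and H4 are void, and $\mathsf S=\mathbb R^d$.

## 3 Some feature examples

### 3.1 Neural network features

From now on we regard the responses as real-valued functions. A response is *live* at $x$ if it is not constant near $x$. The point $x$ is *regular* if all responses are $\mathcal C^1$ near $x$ and the gradients at $x$ of the live ones are nonzero and pairwise non-collinear. Regular points form an open set. A function is called *piecewise affine* if it is continuous and has finitely many convex polyhedral affine pieces.

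**Proposition 1.** *Let $\Pi_0\ll\lambda$. Then H3 holds in each of the following cases.*

- *(a) $\Pi_0$-almost every point is regular.*
- *(b) The responses are real-analytic and one point is regular.*
- *(c) The responses are piecewise affine and $\Pi_0$ has a positive density. Moreover, there is a finite union of half-lines, regular except at finitely many points, on which each filter attains every response value that it attains on $\mathbb R^d$.*

*Proof.* Let $\mathsf R$ be the set of regular points. Near a regular point, the live coordinates of $(F_i,F_j)$ form a submersion and the others are constant. Cover $\mathsf R$ by countably many such neighborhoods. We obtain $(F_i,F_j)_\#(\Pi_0|_{\mathsf R})\ll\kappa\otimes\kappa$, where $\kappa$ is the Lebesgue measure on $\mathsf Y$ plus countably many Dirac masses.

Let $\mathsf B$ be the set where the $\kappa$-absolutely continuous part of $\nu$ has positive density. Both marginals of the pair are dominated by $\kappa$ and by $\nu$, so they are carried by $\mathsf B$. Since $\kappa|_{\mathsf B}\ll\nu$, H3(a) follows.

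In case (a), H3(b) is immediate. Case (b) reduces to (a), because a nonzero analytic function vanishes only on a null set.

In case (c), the non-atomic part of $\nu$ is absolutely continuous with respect to Lebesgue measure, and it is carried by the attained values. All but finitely many of these values have the form $y=F_i(x)$, with $x$ regular and $F_i$ live at $x$. As $F_i$ is a submersion at $x$, Lebesgue measure near $y$ is dominated by $(F_i)_\#(\Pi_0|_{\mathsf R})$. This gives H3(b). ∎

For analytic networks, a test of rank two at $x_0$ is therefore enough. For a ReLU network without biases, homogeneity gives the half-lines in (c) as soon as $\pm x_0$ are regular and every filter has a nonzero response at $x_0$.

We now show that regularity is generic. Let $\Omega$ be a periodic pixel grid, and let $\mathscr G_0(x)=x\in\mathbb R^{\{1,\dots,C_0\}\times\Omega}$. For finitely many layers $j\ge1$, channels $1\le c\le C_j$ and positions $v\in\Omega$, define the *units*
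$$\mathscr G_j(x)(c,v)=\varphi\Big(b_{j,c}+\sum_{s=(c',u)\in I_j}w_{j,c,s}\,\mathscr G_{j-1}(x)(c',v+u)\Big).$$
Here $I_j\subset\{1,\dots,C_{j-1}\}\times\Omega$ has at least two elements. The filters are any family of channels.

We assume that $\varphi$ is continuous, and $\mathcal C^1$ on an open set $\mathsf O$ of full measure. On each component of $\mathsf O$, it is either constant or has a nonvanishing derivative. We call $\varphi$ *nowhere flat* if only the second case occurs. The leaky ReLU, the absolute value, softplus, tanh and GELU are nowhere flat. The ReLU satisfies our assumptions but is not nowhere flat.

**Proposition 2 (Generic networks).** *For Lebesgue-almost every $(w,b)$, the following holds for $\lambda$-almost every $x$: if every live unit in the layers $j\ge1$ has at least two live inputs, then $x$ is regular. If $\varphi$ is nowhere flat, then for almost every $(w,b)$, $\lambda$-almost every $x$ is regular.*

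*Proof.* All the conditions are Borel, so by Fubini's theorem we may fix $x$. Varying the biases layer by layer, we see that almost surely every argument of $\varphi$ lies in $\mathsf O$. All units are then $\mathcal C^1$ near $x$.

We argue by induction on the layers. Suppose that the live units before layer $j$ have nonzero, pairwise non-collinear gradients, as is true for the pixels. Fix the parameters of those layers. For $s=(c',u)$ let $g_{s,v}=\nabla\mathscr G_{j-1}(x)(c',v+u)$. If the unit $(c,v)$ of layer $j$ is live, its gradient is a nonzero multiple of
$$\gamma_{c,v}=\sum_sw_{j,c,s}\,g_{s,v}.$$

Call $v$ *good* if at least two of the $g_{s,v}$ are nonzero. These vectors then span a space of dimension at least two, so $\gamma_{c,v}$ almost surely avoids any given line. Thus $\gamma_{c,v}$ is almost surely nonzero. It is also non-collinear with the nonzero gradients of earlier layers and with the nonzero vectors $\gamma_{c'',v'}$, $c''\ne c$, since these do not depend on $w_{j,c}$.

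It remains to treat two good positions $v\ne v'$ in the same channel. The product $\gamma_{c,v}\wedge\gamma_{c,v'}$ is polynomial in $w_{j,c}$, so it suffices to show that it is not identically zero. If $g_{s,v}$ and $g_{s,v'}$ are both nonzero for some $s$, take $w_{j,c}$ to be the indicator of $s$ and use the induction hypothesis. Otherwise the two vectors depend on disjoint sets of weights, and the preceding argument applies.

If $\varphi$ is nowhere flat, the same induction shows that every position is good and every unit is live. ∎

### 3.2 Integrability of the potentials

The next proof isolates one response by finite differences, a classical device for ridge functions [15]. The work lies in obtaining bounds that hold up to the boundary of each affine piece, and at infinity.

**Proposition 3.** *Let the responses be piecewise affine. Let $\Pi_0$ be a nondegenerate Gaussian law, or the uniform law on a convex polytope with nonempty interior. If $\Pi_0$-almost every point is regular, then H4 holds.*

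*Proof.* Let $A\psi\in L^1(\Pi_0)$. It suffices to work on one convex polyhedron $D\subset\operatorname{supp}\Pi_0$ with nonempty interior, on which all responses are affine. In the uniform case $D$ is bounded, so we may replace the density by a Gaussian one. Constant responses contribute a constant to $A\psi$. Relabel the others $F_0,\dots,F_n$. Their gradients are pairwise non-collinear. We show that $\psi\circ F_0$ is integrable on $D$, and we may assume $n\ge1$.

After an affine change of variables, the density is a multiple of $\gamma(x)=e^{-\|x\|^2/2}$, and $\psi\circ F_0(x)=u(y)$ on $D$, where $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $I$ be the interior of the projection of $D$ on the $y$-axis, and let $D_y$ be the slice at $y$. Put
$$\rho(y)=\int_{D_y}\gamma\,dz,\qquad G(y)=\int_{D_y}|A\psi|\,\gamma\,dz,\qquad \tau(y)=\min\Big\{\operatorname{dist}(y,\partial I),\frac1{1+|y|}\Big\}.$$
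We know that $\int_IG<\infty$, and we must show that $\int_I\rho|u|<\infty$. The constants below do not depend on $y$.

**Step 1: each slice has a substantial core.** Write $D_y=\{z:\langle a_l,z\rangle\le\beta_l(y)\text{ for all }l\}$, with $a_l\ne0$ and $\beta_l$ affine. Define the slack
$$s(y,z)=\min\Big\{1,\ \min_l\big(\beta_l(y)-\langle a_l,z\rangle\big)\Big\}.$$
The function $\sup_zs(y,z)$ is positive and concave on $I$. Hence, for some $c_1>0$, the set $\{z:s(y,z)\ge2c_1\tau(y)\}$ is nonempty for all $y\in I$.

Hoffman's lemma [12] bounds the distance from a point to a nonempty polyhedron by a constant times the largest violation of its constraints. The constant depends only on the normals $a_l$. So every $z\in D_y$ lies within $C\tau(y)$ of the set just defined. By the same lemma, the point $z_y\in D_y$ nearest to the origin satisfies $\|z_y\|\le C(1+|y|)$.

For $z\in D_y$ we have $\langle z_y,z-z_y\rangle\ge0$, and therefore
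$$\gamma(y,z)\le e^{-3\|z-z_y\|^2/8}\,\gamma\big(y,\tfrac12(z+z_y)\big).$$
The part of $D_y$ where $\|z-z_y\|>R$ thus has mass at most $2^{d-1}e^{-3R^2/8}\rho(y)$. Fix $R$ so that this is at most $\rho(y)/2$. For a large constant $C_1$, define
$$D'_y=\{z:\ s(y,z)\ge c_1\tau(y),\ \|z\|\le C_1/\tau(y)\}.$$

If $z\in D_y$ and $\|z-z_y\|\le R$, then $D'_y\cap B(z,C\tau(y))$ contains a ball of radius $c\tau(y)$. On $B(z,C\tau(y))$, the function $\gamma(y,\cdot)$ varies by a bounded factor. Hence
$$\gamma(y,z)\le C\tau(y)^{1-d}\int_{D'_y\cap B(z,C\tau(y))}\gamma(y,z')\,dz'.$$
Integrating in $z$ gives $\rho(y)\le C\int_{D'_y}\gamma\,dz$.

**Step 2: finite differences.** For $1\le j\le n$, choose a vector $e_j$ with first coordinate $1$ that is orthogonal to $\nabla F_j$. For $\sigma\subset\{1,\dots,n\}$ let $e_\sigma=\sum_{j\in\sigma}e_j$. Write $\Delta_tu(y)=u(y+t)-u(y)$. Whenever all the points involved lie in $D$,
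$$\Delta_t^nu(y)=\sum_\sigma(-1)^{n-|\sigma|}A\psi(x+te_\sigma).$$
Fix a small $c_2\le1/(2n)$. If $z\in D'_y$ and $|t|\le c_2\tau(y)$, these points do lie in $D$, and $\gamma$ takes comparable values at them. Multiply by $\gamma(x)$ and integrate over $D'_y$. By Step 1,
$$\rho(y)|\Delta_t^nu(y)|\le C\sum_{k=0}^nG(y+kt)\qquad\text{for }|t|\le c_2\tau(y).\tag{9}$$

This implies that $u$ is locally integrable on $I$. Indeed, let $y$ range over a compact subset of $I$ on which $\tau\ge\tau_0>0$. For $0<t<c_2\tau_0$ and $k\le n$, the points $y+kt$ stay in a compact set $I'\subset I$. Choose $M$ so that $I'\cap\{|u|+G>M\}$ has measure less than $c_2\tau_0/n$. For each $y$, some such $t$ then keeps $y+t,\dots,y+nt$ outside this set. By (9), $|u(y)|\le C(G(y)+M)$.

**Step 3: the ends of $I$.** By symmetry it suffices to treat a finite left endpoint $\alpha$ and the endpoint $+\infty$. Put $t(y)=c_2(y-\alpha)$ in the first case and $t(y)=-c_2/(1+y)$ in the second. Let $\zeta_j(y)=y+jt(y)$.

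Fix $j\ge0$. Close enough to the endpoint, $\zeta_j(y)$ is at least as far from it as $y$, and
$$\zeta_j'\ge1,\qquad |t|\le c_2\,\tau\circ\zeta_j,\qquad\rho\le\frac{2}{1+jc_2}\,(\rho\circ\zeta_j)\,\zeta_j'.\tag{10}$$
Only the last inequality needs proof. Marginals of log-concave functions are log-concave [16], so $\rho(y)e^{y^2/2}$ is log-concave.

- Near $\alpha$, the function $\rho$ is therefore monotone, and it is positive and bounded. So $\rho\le2\rho\circ\zeta_j$ there, while $\zeta_j'=1+jc_2$.
- Near $+\infty$, the slope of $\log\rho$ is at most $C-y$. So $\rho\le2e^{-jc_2}\rho\circ\zeta_j$ for large $y$.

Choose an integer $\Lambda$ with $2^{n+1}/(1+\Lambda c_2)\le1/2$. The difference $\Delta^n_{\Lambda t}u(y)$ is a fixed linear combination of the terms $\Delta_t^nu(y+jt)$, $0\le j\le n(\Lambda-1)$. Also,
$$|u(y)|\le|\Delta^n_{\Lambda t}u(y)|+\sum_{k=1}^n\binom nk|u(y+k\Lambda t)|.$$
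By (9) and (10), near the endpoint we get
$$\rho|u|\le C\sum_{j=0}^{n\Lambda}G\circ\zeta_j+2^{-n-1}\sum_{k=1}^n\binom nk\big((\rho|u|)\circ\zeta_{k\Lambda}\big)\,\zeta'_{k\Lambda}.$$

Fix $y_1$ near the endpoint, and integrate over the interval $I''$ between $y_1$ and a point $y_2$ nearer still. Each $\zeta_{k\Lambda}(I'')$ lies in the union of $I''$ and a compact subset of $I$ that does not depend on $y_2$. Hence
$$\int_{I''}\rho|u|\le C+\frac12\int_{I''}\rho|u|,$$
with $C$ independent of $y_2$. The integral is finite by Step 2, so it is at most $2C$. Letting $y_2$ tend to the endpoint completes the proof. ∎

**Corollary 1 (Neural network maximum entropy).** *Fix an architecture as in Section 3.1 with $\varphi$ nowhere flat. Take as filters any family of channels that includes the input channels. For almost every $(w,b)$, the following holds for all $x_0\in\mathbb R^d$, all $\sigma>0$, all $\varepsilon\ge0$ and all Borel $f$ of polynomial growth.*

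*Let $\Pi_0=\mathcal N(x_0,\sigma^2\mathrm{Id})$, $m=\Pi_0(f)$ and $J(x)=e^{-\varepsilon\|x\|^2}$. Then the macrocanonical model exists, is unique, and has the form (6) with $\mathsf S=\mathbb R^d$. If $\varphi$ is also piecewise affine, then $\tilde\psi\in L^1(\nu)$ and (7) holds.*

*Proof.* Suppose that $\|f(x)\|\le C(1+\|x\|^r)$ with $r\ge1$. Then H1 holds with $\psi_t(k,y)=C_t|y|^r$ on the input channels, for $C_t$ large, and $\psi_t=0$ elsewhere. H2 holds because $\Pi_0$ has finite entropy. Propositions 1 and 2 give H3. In the piecewise affine case, Proposition 3 gives H4. ∎

In particular, $f$ may contain the Gram matrices of [11]. One may also take $J=1$, the choice made in the experiments of [9].

### 3.3 Filters without transversality

**Proposition 4.** *Theorem 1(b) fails without H3, even for two analytic filters and an exemplar law with positive density.*

*Proof.* Let $d=1$, $f=0$, $m=0$ and $J(x)=e^{-x^2}$. For an irrational $\alpha$, take the filters $\cos2\pi x$ and $\cos2\pi(x-\alpha)$. Let $\Pi_0\propto e^{-\{x\}}J\lambda$, where $\{x\}$ is the fractional part. Then H1 and H2 hold.

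Let $\Pi\ll\lambda$ be admissible, and let $\delta$ be the difference of the densities of $x\bmod1$ under $\Pi$ and $\Pi_0$. The constraints say that $\delta(-x)=-\delta(x)$ and $\delta(2\alpha-x)=-\delta(x)$ a.e. So $\delta$ is invariant under an irrational rotation, and therefore $\delta=0$. It follows that $H_J(\Pi)=H_J(\Pi_0)-\mathrm{KL}(\Pi|\Pi_0)$. Hence $\Pi_0$ is the macrocanonical model.

If (6) held, we would have $\{x\}=u(x)+v(x)$ a.e., with $u,v$ measurable and $1$-periodic, $u(-x)=u(x)$ and $v(2\alpha-x)=v(x)$. Subtracting the same identity at $-x$ gives
$$2\{x\}-1=v(x)-v(x+2\alpha).$$
We conclude by a classical argument on skew products [1]. The function $\omega=e^{i\pi v}$ satisfies $\omega(x)=-e^{2\pi ix}\omega(x+2\alpha)$. All its Fourier coefficients therefore have the same modulus, which contradicts $\|\omega\|_{L^2(0,1)}=1$. ∎

## 4 Perspectives

Assumption H3 cannot be deleted, but it is not necessary in every instance. It would be useful to know which collinear responses can be tolerated. For ReLU networks, which have flat pieces, H3 must be checked on the network at hand, for example by Proposition 1. Integrability of the potentials has been verified only in the piecewise affine setting of Proposition 3, and we leave it open for smooth nonlinearities. Finally, problem (7) is the infinite-dimensional counterpart of the problem solved by the sampling and minimization scheme of [8, 9]. Convergence of that scheme with histogram potentials remains to be studied.
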